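# A short proof that additively decomposable Quadratic Assignment Problems reduce to Linear Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Erdoğan and Tansel proved that a Quadratic Assignment Problem with additively decomposable costs can be solved as a Linear Assignment Problem. We derive this theorem from a single vanishing sum, without grouping or separately linearizing the terms of the decomposition. We also show that their linear system need not be solved: such instances of size $n$ can be recognized in $O(n^4)$ arithmetic operations and, once recognized, solved in $O(n^3)$.

*Keywords:* Quadratic Assignment Problem; Linear Assignment Problem; Linearization; Additive decomposition

## 1. Introduction

The Quadratic Assignment Problem (QAP) asks for a cheapest placement of $n$ facilities at $n$ locations when costs are charged to pairs of placements. It originates with Koopmans and Beckmann [1]. We use the general form of Lawler [2], with $I=\{1,\dots,n\}$ and arbitrary real costs $C_{ijkl}$:

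$$\text{minimize}\quad Q(X)=\sum_{i,j,k,l\in I}C_{ijkl}\,x_{ij}x_{kl} \tag{1}$$

subject to

$$\sum_{j\in I}x_{ij}=1\ \ (i\in I),\qquad \sum_{i\in I}x_{ij}=1\ \ (j\in I),\qquad x_{ij}\in\{0,1\}\ \ (i,j\in I). \tag{2}$$

A matrix $X=(x_{ij})$ satisfying (2) is called an *assignment*. The QAP is strongly NP-hard [3]. The Linear Assignment Problem (LAP), which minimizes $\sum_{i,j}c_{ij}x_{ij}$ subject to (2), can be solved in $O(n^3)$ operations [4]. A QAP instance is *linearizable* if its objective agrees with that of some LAP on all assignments.

Our subject is the main theorem of Erdoğan and Tansel [5, Theorem 1]. It states that the QAP reduces to a LAP if the costs that assignments can incur are sums of terms, each depending on at most three of the four indices. Their proof splits the objective into fifteen sums, of which six contribute to the linear costs and nine to a constant.

Several later papers study linearizability. Kabadi and Punnen [6] characterized the linearizable instances and gave an $O(n^4)$ algorithm to recognize and linearize them. Adams and Waddell [7,8] explained linearizability through the level-1 reformulation-linearization technique. The shortest earlier route to the theorem that we know is a lemma of Ćustić et al. [9, Lemma 5] on the bilinear assignment problem. To use it, one merges the fifteen terms into four arrays, splits these into two pairs, and linearizes each pair using the fact that a sum matrix gives all assignments the same cost. Hu and Sotirov [10, Lemma 3.2] record a one-line argument, which they attribute to Punnen and Pandey, for costs already written as $B^{\mathsf T}Y+\operatorname{Diag}(z)$, where $B$ is the constraint matrix. Applying it here requires a similar regrouping first.

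These direct arguments compute what each part of the decomposition contributes at an assignment. We evaluate at the difference of two assignments instead, where every part contributes zero. The ingredients are not new. Summing over a missing index is the idea of [5]. Passing to matrices with zero row and column sums underlies the projection bound of Hadley, Rendl and Wolkowicz [11], and differences of assignments are used in [9, Lemma 6] to prove a converse for the bilinear problem. The earlier proofs are already elementary, and our contribution is to remove their grouping and coefficient calculations.

## 2. Reduction of decomposable instances

Section 2.1 contains the new proof, followed by two algorithmic supplements on which it does not depend. Section 2.2 recalls the second class of [5].

### 2.1. Additive decomposition

Following [5], call a quadruplet $q=ijkl\in I^4$ *compatible* if the equalities $i=k$ and $j=l$ both hold or both fail. For any other quadruplet, $x_{ij}x_{kl}=0$ on every assignment. Thus the value of an assignment depends only on the costs of compatible quadruplets.

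For $s\subseteq\{1,2,3,4\}$, let $q(s)$ be the possibly empty tuple of entries of $q$ in the positions $s$. The costs are *additively decomposable* if there are real numbers $u^s_t$ such that

$$C_q=\sum_{s\subsetneq\{1,2,3,4\}}u^s_{q(s)}\qquad\text{for every compatible }q. \tag{3}$$

This is exactly the system $Au=\bar C$ of [5]. Let $E=(e_{ij})$ be the $n\times n$ identity matrix, which is an assignment.

**Theorem 1.** *Suppose that (3) has a solution, and let $G_q$ denote its right-hand side for every $q\in I^4$, compatible or not. Then every assignment $X$ satisfies*

$$Q(X)=\sum_{i,j}c_{ij}x_{ij}-Q(E),\qquad\text{where}\quad c_{ij}=\sum_k\,(G_{ijkk}+G_{kkij}). \tag{4}$$

*In particular, the QAP has the same optimal solutions as the LAP with costs $c_{ij}$.*

**Proof.** The rows and columns of $X-E$ sum to zero, so $(x_{ij}-e_{ij})(x_{kl}-e_{kl})$ sums to zero over any one of its four indices. Every term of $G$ lacks an index. Therefore

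$$0=\sum_{i,j,k,l}G_{ijkl}\,(x_{ij}-e_{ij})(x_{kl}-e_{kl})=Q(X)-\sum_{i,j}c_{ij}x_{ij}+Q(E),$$

where the second equality multiplies out the brackets and uses $G_q=C_q$ for compatible $q$. □

As in [5], let Class 1 consist of the instances with additively decomposable costs. The algorithm of [5] both recognizes these instances and constructs their LAP by solving (3), a system of $O(n^4)$ equations in $O(n^3)$ unknowns. Both tasks can be done directly from $C$. We count arithmetic operations and assume that any cost can be read in constant time.

For $i,j\ge2$, choose any assignment $X$ with $x_{11}=x_{ij}=1$. Let $X'$ be obtained by exchanging the locations of facilities $1$ and $i$, and put

$$d_{ij}=Q(X)-Q(X'). \tag{5}$$

Put $d_{ij}=0$ if $i=1$ or $j=1$.

**Corollary 1.** *An instance in Class 1 has the same optimal solutions as the LAP with costs $d_{ij}$. These costs can be computed in $O(n^3)$ operations.*

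**Proof.** By (4), $d_{ij}=c_{ij}-c_{i1}-c_{1j}+c_{11}$ for $i,j\ge 2$, and both sides vanish if $i=1$ or $j=1$. Hence $d$ differs from $c$ by row and column constants, which shift the values of all assignments equally. In (5), the terms involving neither facility $1$ nor facility $i$ cancel, leaving $O(n)$ terms for each pair $ij$. □

We turn to recognition. If $n\le2$, a compatible quadruplet is determined by its first three entries, so every instance is in Class 1. Let $n\ge3$ and $P=\{(i,k)\in I^2:i\ne k\}$. Call $m\in\mathbb R^P$ a *sum array* if it has the form $m_{ik}=a_i+b_k$. We use a version of the classical row and column reduction (see [4]). For arbitrary $m\in\mathbb R^P$, define $(Tm)_{ik}=a_i+b_k$, where

$$a_1=0,\qquad b_1=m_{21}-m_{23}+m_{13},\qquad a_k=m_{k1}-b_1,\quad b_k=m_{1k}\quad(k\ge2). \tag{6}$$

The map $T$ is linear and its values are sum arrays. It also fixes every sum array, since (6) recovers the generating numbers once they are normalized by $a_1=0$. Thus $R=\mathrm{Id}-T$ annihilates sum arrays. Let $M$ be the $P\times P$ matrix with entry $C_{ijkl}$ in row $(i,k)$ and column $(j,l)$.

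**Proposition 1.** *For $n\ge3$, an instance is in Class 1 if and only if $RMR^{\mathsf T}=0$. This can be tested in $O(n^4)$ operations.*

**Proof.** Suppose that (3) holds, and view each of its terms as a $P\times P$ matrix. If a term lacks $i$ or $k$, its columns are sum arrays. If it lacks $j$ or $l$, its rows are sum arrays. In either case it contributes zero to $RMR^{\mathsf T}$.

Conversely, $RMR^{\mathsf T}=0$ gives $M=TM+RMT^{\mathsf T}$. The columns of the first summand and the rows of the second are sum arrays, so

$$C_{ijkl}=(\alpha_{ijl}+\beta_{jkl})+(\gamma_{ijk}+\delta_{ikl})\qquad(i\ne k,\ j\ne l)$$

for suitable $\alpha,\beta,\gamma,\delta$. With all other unknowns set to zero, this solves the equations of (3) with $i\ne k$. Each remaining equation, for $q=ijij$, contains the unknown $u^{\{1,2,3\}}_{iji}$. This unknown occurs in no other equation and can be chosen to satisfy that one.

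Finally, (6) applies $R$ to one array in $O(n^2)$ operations. To obtain $RMR^{\mathsf T}$, apply it to the $O(n^2)$ columns of $M$ and then to the $O(n^2)$ rows of the result. □

Corollary 1 and Proposition 1 justify the following procedure.

**Algorithm 1.**

*Step 1.* If $n\ge3$ and $RMR^{\mathsf T}\ne0$, report that the instance is outside Class 1 and stop.

*Step 2.* Compute the costs $d_{ij}$ from (5).

*Step 3.* Find an optimal assignment $X^*$ for the LAP with costs $d_{ij}$. Return $X^*$ and the optimal value $Q(X^*)$.

The three steps require $O(n^4)$, $O(n^3)$ and $O(n^3)$ operations. The total has the same order as the more general algorithm of [6].

### 2.2. Multiplicative decomposition

For completeness, we include the second theorem of [5] with its original argument, which we do not claim to simplify.

**Theorem 2** ([5])**.** *Suppose that $C_{ijkl}=v_{ij}v_{kl}$ for all compatible $ijkl$, with $v$ real, and let $L(X)=\sum_{i,j}v_{ij}x_{ij}$. If $L\ge0$ on all assignments, the QAP has the same optimal solutions as the LAP with costs $v_{ij}$. If $L\le0$ on all assignments, the same holds with costs $-v_{ij}$.*

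**Proof.** On assignments, $Q(X)=L(X)^2$. Minimizing $Q$ therefore amounts to minimizing $|L|$, which equals $L$ in the first case and $-L$ in the second. □

## 3. Conclusion

The additive theorem of Erdoğan and Tansel follows from one observation: the quadratic form defined by the decomposition vanishes at the difference of two assignments. Expanding this identity gives both the LAP and its additive constant, for every $n$ and without symmetry or sign assumptions. Neither recognizing nor solving a Class 1 instance requires the decomposition itself.
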